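# Assortment Optimization under Unknown Random Utility Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online assortment optimization with resource constraints when the seller knows only that customers maximize utility. The choice model is an arbitrary distribution over rankings of $N$ products, and the seller observes only purchases. The best previous bound on the number of customers needed to learn such a model is $\exp(\tilde O(N^{1/2}))$. We propose an adaptive policy that learns the purchase distribution of all $2^N$ assortments, to total variation error $\epsilon$, from $\exp(\tilde O(N^{1/4}/\epsilon^2))$ customers. On horizons of this length, its regret is an $O(\epsilon)$ fraction of the horizon. The same argument lowers the exponent in the statistical query complexity of agnostically learning disjunctions from $1/3$ to $1/4$. Our guarantees concern the number of observations, not running time.

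## 1 Introduction

A seller with limited stock must decide which products to display to each customer, while learning how customers substitute between them. With $N$ products there are $2^N$ assortments. A useful policy must therefore predict the sales of assortments that it has never offered.

Cheung and Simchi-Levi [2017] achieve this under the MultiNomial Logit (MNL) model. They test a few assortments, deduce a confidence bound for every assortment, and obtain a regret sublinear in the number of assortments. Their deduction relies on the logit formula, which forces proportional substitution. We ask how much can be deduced from utility maximization alone. The resulting *random utility model* (RUM) includes the MNL, mixed logit and Markov chain models, and it has exponentially many degrees of freedom.

The known approach to a general RUM tests all assortments of size about $\sqrt N$, and smaller assortments do not determine the model [Chierichetti et al., 2024]. We show that large assortments, chosen adaptively, reduce the exponent from $1/2$ to $1/4$. Our main structural result is that every RUM has a *certificate* consisting of $\exp(\tilde O(N^{1/4}/\epsilon^2))$ assortments. Any RUM that closely matches it on these assortments is $\epsilon$-close to it on all assortments. The policy CERTIFY$(\epsilon)$ repeatedly tests the certificate of its current estimate. We do not prove that $1/4$ is optimal, but we show that an exponent $o(1)$ would imply a long-sought lower bound in communication complexity.

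## 2 Literature Review and Our Contributions

**Online assortment optimization.** Under the MNL model with resource constraints, Cheung and Simchi-Levi [2017] obtain regrets $\tilde O(T^{2/3})$ and $\tilde O(\sqrt T)$. Aznag et al. [2021] obtain $\tilde O(N+\sqrt{NT})$ for large product inventories. Without resource constraints, Agrawal et al. [2019] treat the MNL model and Chen et al. [2021] treat the nested logit model. Bandits with knapsacks [Badanidiyuru et al., 2018] need no choice model, but the resulting policies test every assortment. We make no parametric assumption, and we test a vanishing fraction of the assortments.

**Learning random utility models.** Farias et al. [2013] predict revenues from the ranking distributions that are consistent with sales data. Chierichetti et al. [2024] show that assortments of size $\Theta(\sqrt N)$ are necessary and sufficient to determine all choice probabilities up to a small constant. This phenomenon goes back to approximate inclusion–exclusion [Linial and Nisan, 1990]. It gives a learner with $\exp(\tilde O(\sqrt N))$ observations, which to our knowledge is the best previous bound.

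**Statistical queries.** Estimating all no-purchase probabilities amounts to estimating all conjunctions under an unknown distribution. Gupta et al. [2011] relate this task to agnostic learning, using the multiplicative weights scheme that we also use. Diakonikolas et al. [2025] agnostically learn disjunctions of $N$ variables, at constant accuracy, with $\exp(\tilde O(N^{1/3}))$ statistical queries and time. Their queries can count the true variables of an example, which a seller cannot do. We obtain a smaller exponent for the number of queries, using purchases alone.

**Techniques.** Lemma 5.1 adapts the disjointness protocol of Babai et al. [1986]. Lemma 5.2 is the quantum tree search of Belovs [2013] and Montanaro [2018], written as a classical polynomial. The partition in Lemma 5.3 is in the spirit of low-entropy measure decompositions [Eldan, 2020]. Lemma 5.4 uses the conditioning argument of Raghavendra and Tan [2012]. The exponent $1/4$ also appears in the quantum communication complexity of disjointness under product distributions [Bottesch et al., 2015]. A certificate requires more than such a protocol: it must be sound on every ranking, and observable through purchases. Our new steps are the covering argument in Lemma 5.3 and its implementation through purchases in Lemma 5.4.

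## 3 Problem Definition

There are products $\mathcal N=\{1,\dots,N\}$, with $N\ge2$, and resources $\mathcal K=\{1,\dots,K\}$. A sale of $i$ earns $r(i)\in[0,1]$ and uses $a(i,k)\in\{0,1\}$ units of resource $k$. The no-purchase option $0$ earns and uses nothing. The initial stock of resource $k$ is the integer $Tc(k)$, where $c(k)\in(0,1]$. Let $c_{\min}=\min_k c(k)$. In each period $t=1,\dots,T$, the seller offers any assortment $S_t\subseteq\mathcal N$ and observes the choice $I_t$.

Write $S_+=S\cup\{0\}$ and $n=N+1$. A RUM is a distribution $\mu$ over rankings $\sigma$ of $\mathcal N_+$. Let $w(\sigma,S)$ be the first element of $S_+$ in $\sigma$, and define
$$\varphi(i,S|\mu)=\mu\{\sigma:w(\sigma,S)=i\}.$$
Customers draw their rankings independently from an unknown RUM $\mu^*$. We measure estimation error by
$$\mathrm{dist}(\mu,\mu')=\max_{S\subseteq\mathcal N}\ \frac12\sum_{i\in S_+}\big|\varphi(i,S|\mu)-\varphi(i,S|\mu')\big| .$$

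**Regret Minimization.** Let $R(S|\mu)=\sum_i r(i)\varphi(i,S|\mu)$ and $A(S,k|\mu)=\sum_i a(i,k)\varphi(i,S|\mu)$. The program $\mathrm{LP}(\mu)$ is
$$\max_y\ \sum_S R(S|\mu)y(S)\quad\text{s.t.}\quad \sum_S A(S,k|\mu)y(S)\le c(k)\quad\forall k\in\mathcal K,$$
where $y$ ranges over distributions on assortments. Call its value $\mathrm{Opt}(\mu)$. No feasible non-anticipatory policy earns more than $T\,\mathrm{Opt}(\mu^*)$ in expectation [Badanidiyuru et al., 2018]. The seller must never exceed her stock, and her regret is
$$\mathrm{Reg}=T\,\mathrm{Opt}(\mu^*)-\sum_{t=1}^T r(I_t).$$
All constants hidden by $O(\cdot)$ are absolute.

## 4 Online Policy CERTIFY$(\epsilon)$

Let $\epsilon,\delta\in(0,1/2]$. For a sufficiently large absolute constant $C_0$, define
$$D=D(N,\epsilon)=C_0\min\Big\{N^{1/4}\epsilon^{-2}\log^7N,\ \ N^{1/3}\log^4(N/\epsilon)\Big\}.$$

**Theorem 4.1.** *There is an absolute constant $C_1$ with the following property. If $T\ge e^{C_1D}\log(2(K+1)/\delta)$, then under every RUM, CERTIFY$(\epsilon)$ respects the resource constraints and satisfies*
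$$\mathrm{Reg}\le 9\epsilon T/c_{\min}$$
*with probability at least $1-\delta$.*

The theorem follows from a guarantee that holds for all assortments at once.

**Theorem 4.2.** *The learning phase of CERTIFY$(\epsilon)$ uses at most $e^{O(D)}\log(2/\delta)$ customers. When run to completion, it returns a RUM $\hat\mu$ with $\mathrm{dist}(\hat\mu,\mu^*)\le\epsilon$ with probability at least $1-\delta/2$.*

Set $\eta=e^{-D}$. A family $\mathcal C$ of assortments is a *certificate* for $\mu$ if, for every RUM $\mu'$,
$$\max_{U\in\mathcal C,\ i\in U_+}\big|\varphi(i,U|\mu')-\varphi(i,U|\mu)\big|\le\eta\quad\Longrightarrow\quad\mathrm{dist}(\mu,\mu')\le\epsilon .$$

**Theorem 4.3.** *Every RUM has a certificate with at most $e^D$ assortments.*

> **Algorithm 1: CERTIFY$(\epsilon)$**
>
> 1. Let $\mu$ be uniform over rankings, and let $E=\lceil4n^2/\eta^2\rceil$.
> 2. *Learning phase.* Repeat for at most $E$ epochs:
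>    - Choose a certificate $\mathcal C$ for $\mu$ with $|\mathcal C|\le e^D$.
>    - Offer each $U\in\mathcal C$ to $\lceil8\eta^{-2}\ln(4nEe^D/\delta)\rceil$ customers, and record the choice frequencies $\hat\varphi(i,U)$.
>    - If $|\hat\varphi(i,U)-\varphi(i,U|\mu)|\le3\eta/4$ for all $i,U$, end the phase.
>    - Otherwise take a violating pair $(i,U)$. Multiply the weight of every $\sigma$ with $w(\sigma,U)=i$ by $e^{\eta}$ if $\hat\varphi(i,U)>\varphi(i,U|\mu)$, and by $e^{-\eta}$ if not. Renormalize $\mu$.
> 3. Set $\hat\mu=\mu$, and let $\hat y$ solve $\mathrm{LP}(\hat\mu)$.
> 4. *Earning phase.* In each remaining period, offer an independent sample from $\hat y$.
>
> In either phase, once a resource is exhausted, offer $\emptyset$ until the end.

Appendix A derives Theorems 4.1 and 4.2 from Theorem 4.3.

**Computation.** The certificate depends only on the seller's own estimate, so exhaustive search finds it without using any customers. The policy is not computationally efficient. Assortment optimization is NP-hard even for a known ranking distribution [Aouad et al., 2018].

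**Agnostic learning.** A statistical query returns the expectation of a $[0,1]$-valued function of a labeled example, up to a given tolerance.

**Corollary 4.4.** *Let $D=D(2d+2,\epsilon)$. For every distribution on $\{0,1\}^d\times\{0,1\}$, a disjunction whose error is within $\epsilon$ of the best disjunction can be found with $e^{O(D)}$ statistical queries of tolerance $e^{-O(D)}$.*

## 5 Overview of the Proof for Theorem 4.3

Fix $\mu$, and let $\ell=\lceil\log_2(n/\epsilon)\rceil$. It suffices to obtain distance $O(\epsilon)$, since rescaling $\epsilon$ changes only $C_0$. The lemmas below are proved in Appendix B.

**What purchases reveal.** Let $X_i(\sigma)$ be the set of alternatives ranked strictly before $i$. For $U,x\subseteq\mathcal N_+$, define $e_U(x)=\mathbf 1\{x\cap U=\emptyset\}$. Then $e_Ue_{U'}=e_{U\cup U'}$, and for every RUM $\mu'$,
$$\mathbb E_{\mu'}\big[e_{U\cup\{0\}}(X_i)\big]=\varphi\big(i,(U\cup\{i\})\setminus\{0\}\,\big|\,\mu'\big).\tag{1}$$
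We therefore try to bound $e_{S_+}$ from below by linear combinations of few functions $e_U$. The bound must be valid for every $x$, but it needs to be tight only for typical customers under $\mu$.

An expansion $\sum_U\alpha_Ue_U$ has *cost* at most $d$ over a family $\mathcal F$ if each $U$ is a union of at most $d$ members of $\mathcal F$ and $\sum_U|\alpha_U|\le3^d$. The empty union is allowed. Costs add under multiplication.

**Shrinking the ground set.** For $G\subseteq\mathcal N_+$, let $Y^G_m(\sigma)$ consist of the first $m$ elements of $G$ in $\sigma$, or all of $G$ if $|G|<m$.

**Lemma 5.1.** *For each integer $1\le M\le n$, there is a family $\mathcal G$ with $\log|\mathcal G|=O(\ell n/M)$ such that every $S$ has some $G\in\mathcal G$ with*
$$S_+\subseteq G,\qquad \mu\big(Y_M^G\cap S_+=\emptyset\big)\le\epsilon .$$

**Searching a cover.** Suppose that $P_1,\dots,P_h$ cover $S_+$. The *load* of this cover on $x$ is $\sum_b|x\cap P_b|$.

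**Lemma 5.2.** *Let $W\ge h$ and $\zeta\in(0,1/2)$. There is a function $g:2^{\mathcal N_+}\to[0,1]$ such that:*

- *$g(x)\le\zeta$ whenever $x\cap S_+\ne\emptyset$;*
- *$g(x)\ge1-\zeta$ whenever $x\cap S_+=\emptyset$ and the load on $x$ is at most $W$;*
- *$g$ has cost $O(\sqrt W\log^2(nh)\log(1/\zeta))$ over the sets $P_b\cap J$, where $J$ ranges over integer intervals.*

The one-set cover $\{G\}$ typically has load at most $M$. Balancing $n/M$ against $\sqrt M$ gives the exponent $1/3$. To do better, we need covers whose size and load are both about $\sqrt n$.

**Finding a light cover.** In the next two lemmas, assume $\epsilon\ge1/n$. Let $q=n^{1/4}$, and let $M$ be the power of two in $(q^3/2,q^3]$.

Suppose that a random set often misses $S_+$, although it meets $S_+$ in many elements on average. Then the elements of $S_+$ must be positively correlated. So $S_+$ can be covered by a few *correlation neighborhoods*, and these neighborhoods do not depend on $S$. After a suitable partition of the customers, they also have small load.

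**Lemma 5.3.** *For each $G$ there is a partition of the rankings, with class label $O(\sigma)$ and entropy $H(O)\le2q\ell$. For each class $o$ of positive probability and each $0\le m\le M$, there is a family $\mathcal P(o,m)$ of $O(n\ell)$ subsets of $G$ with the following property.*

*Let $p(j)=\mu(j\in Y^G_m\mid o)$ and $p(P)=\sum_{j\in P}p(j)$. Suppose that $S_+\subseteq G$, that $\mu(Y_m^G\cap S_+=\emptyset\mid o)\ge\epsilon$, and that $\theta\in[1/n,1]$. Then $\{j\in S_+:p(j)\ge\theta\}$ is covered by sets $P_1,\dots,P_h\in\mathcal P(o,m)$ with*
$$h=O\!\left(\frac{\ell^2}{\epsilon\theta}\right),\qquad\sum_bp(P_b)=O\!\left(\frac{q^2\ell^3}{\epsilon^2}\right).$$

A customer's class depends on her whole ranking, so it cannot be observed through (1). The next lemma removes the need to know it. A *probe* evaluates $e_P(x)$ for one set $P$. A *dictionary* is a family of $n^{O(1)}$ sets.

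**Lemma 5.4.** *There is a number $W'=O(q^2\ell^5/\epsilon^4)$, and for each $S$ and $i\in S_+$ a randomized procedure with input $x$, such that:*

1. *On every input, the procedure makes $O(q\ell^4/\epsilon^2)$ probes and outputs a cover of $S_+$ by at most $W'$ sets.*
2. *If $\sigma\sim\mu$, $i=w(\sigma,S)$ and $x=X_i(\sigma)$, then the load is at most $W'$ with probability $1-O(\epsilon)$.*
3. *There is a list of $\exp(O(q\ell^4/\epsilon^2))$ dictionaries, depending only on $\mu$ and $\epsilon$, such that all sets probed or output in any one run belong to a single dictionary.*

**Completing the proof.** Let $\zeta=\epsilon/n$. Run the procedure for $(S,i)$, and apply Lemma 5.2 to its output with load bound $W'$. Define $g_{S,i}(x)$ as $e_{\{0\}}(x)$ times the expected value of the resulting $g(x)$. The output is always a cover, so
$$0\le g_{S,i}\le e_{S_+}+\zeta.\tag{2}$$

For fixed randomness, the procedure is a decision tree of depth $O(q\ell^4/\epsilon^2)$. The indicator of a leaf is a product of factors $e_P$ or $1-e_P$. The function attached to that leaf has cost $O(q\ell^{5.5}/\epsilon^2)$. By part 3 of Lemma 5.4, all the functions $g_{S,i}$ expand over a common family of $\exp(O(q\ell^{6.5}/\epsilon^2))$ functions $e_{U\cup\{0\}}$. Their absolute coefficient sums obey the same bound.

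Let $\mathcal C$ contain the assortments $(U\cup\{i\})\setminus\{0\}$, for all these $U$ and all $i$. Suppose that $\mu'$ matches $\mu$ on $\mathcal C$ within $\eta$, and define
$$b_i=\mathbb E_\mu\big[g_{S,i}(X_i)\mathbf 1\{w(\sigma,S)=i\}\big]\le\varphi(i,S|\mu).$$
Part 2 of Lemma 5.4 gives $\sum_{i\in S_+}b_i\ge1-O(\epsilon)$. For $C_0$ large, (1) and (2) give
$$\varphi(i,S|\mu')\ge\mathbb E_{\mu'}g_{S,i}(X_i)-\zeta\ge\mathbb E_\mu g_{S,i}(X_i)-2\zeta\ge b_i-2\zeta .$$
The total variation distance on $S$ is therefore
$$1-\sum_{i\in S_+}\min\{\varphi(i,S|\mu),\varphi(i,S|\mu')\}\le O(\epsilon)+2n\zeta=O(\epsilon).$$
This proves the theorem with the first term of $D$ when $\epsilon\ge1/n$.

For the second term, take $M=\lceil n^{2/3}\rceil$ in Lemma 5.1. Repeat the argument with the cover $\{G\}$, load bound $M$ and no probes. Both the certificate size and the coefficient sums are then $\exp(O(n^{1/3}\ell^4))$, for every $\epsilon$. When $\epsilon<1/n$, the second term of $D$ is at most a constant times the first, so all cases are covered. ∎

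## 6 Limits on Learning

Our learning phase may offer any assortment. If experiments are confined to a given family $\mathcal S$, utility maximization may give no help at all.

**Proposition 6.1.** *For $N=2B+1$, there is a family $\mathcal S$ consisting of $\emptyset$ and $2^B$ other assortments with the following property. If $T\le2^{B-1}$, then every policy confined to $\mathcal S$ has expected regret at least $T/(2B+2)$ under some RUM. This regret is measured against the best member of $\mathcal S$, with no resource constraints.*

By contrast, Theorem 4.2 reaches accuracy $1/N^2$ after $\exp(\tilde O(N^{1/3}))$ unrestricted experiments.

The next result concerns further improvements of the exponent.

**Proposition 6.2.** *Suppose that the indicator of a union of $N$ combinatorial rectangles in $\{0,1\}^m\times\{0,1\}^m$ agrees with the inner product modulo 2 on at least $2/3$ of all pairs. Consider any experiment that, under every RUM on $N$ products, estimates all no-purchase probabilities within $1/30$ with probability $0.9$. It requires $\Omega(2^{m/2}/\sqrt N)$ customers.*

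An Arthur–Merlin communication protocol of cost $b$ for inner product gives such a union with $N=2^b$. A learner using $\exp(N^{o(1)})$ customers would therefore prove $b=\omega(\log m)$. As far as we know, no such bound has been proved for any explicit function; see Göös et al. [2018]. Both propositions are proved in Appendix C.

## 7 Conclusion and Future Directions

For any fixed accuracy, $\exp(\tilde O(N^{1/4}))$ purchases suffice to predict the sales of every assortment under every random utility model. This gives near-optimal revenue under resource constraints. The guarantee is asymptotic, and we have no matching lower bound. Three questions remain open:

- What is the true exponent?
- Can the exponent $1/4$ be combined with a polylogarithmic dependence on $1/\epsilon$?
- Can the learning phase run in time comparable to its number of customers?

## Appendix A: Proofs for Section 4

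### A.1 Proof of Theorem 4.2

By Hoeffding's inequality and a union bound, all recorded frequencies are within $\eta/4$ of their means with probability at least $1-\delta/2$. Assume this event.

In an epoch with an update, the true and estimated probabilities of the chosen pair differ by at least $\eta/2$, in the direction of the update. By Hoeffding's lemma, the update changes $\mathrm{KL}(\mu^*\|\mu)$ by at most
$$-\eta\cdot\frac\eta2+\frac{\eta^2}8\le-\frac{\eta^2}4 .$$
The divergence starts at no more than $\ln n!<n^2$, so there are fewer than $E$ updates. In the final epoch, $\mu^*$ matches $\mu$ within $\eta$ on a certificate, and hence $\mathrm{dist}(\mu,\mu^*)\le\epsilon$. The customer count follows from the parameters of Algorithm 1 and $D\ge\ln n$. ∎

### A.2 Proof of Theorem 4.1

Write $c=c_{\min}$. We may assume $\epsilon\le c/9$, since otherwise the bound exceeds $T$. For $C_1$ large, the learning phase lasts at most $\epsilon T$ periods, so it exhausts no resource. We also have $T\ge\epsilon^{-2}\ln(2(K+1)/\delta)$.

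Condition on $\mathrm{dist}(\hat\mu,\mu^*)\le\epsilon$. Every $R(S|\cdot)$ and $A(S,k|\cdot)$ is then estimated within $\epsilon$. Scale an optimal solution of $\mathrm{LP}(\mu^*)$ by $1-\epsilon/c$, and put the remaining mass on $\emptyset$. The result is feasible for $\mathrm{LP}(\hat\mu)$. It follows that, under $\mu^*$, the mixture $\hat y$ has mean revenue at least $\mathrm{Opt}(\mu^*)-3\epsilon/c$ and mean consumption at most $c(k)+\epsilon$.

Consider the first $T'=\lfloor T(1-4\epsilon/c)\rfloor$ earning periods, ignoring the stopping rule. With probability at least $1-\delta/2$, the revenue is at most $\epsilon T$ below its mean, and each consumption is at most $\epsilon T$ above its mean. The total use of resource $k$ is then at most
$$\epsilon T+T'(c(k)+\epsilon)+\epsilon T\le Tc(k)-\epsilon T.$$
So the policy has not stopped, and
$$\mathrm{Reg}\le(T-T')+3\epsilon T/c+\epsilon T\le9\epsilon T/c.\qquad∎$$

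### A.3 Proof of Corollary 4.4

Take one product for each literal of the $d$ variables and of the label $y$. Map an example to the ranking that lists its true literals, then $0$, then its false literals, using a fixed order within each group. Every choice probability is a statistical query. We can therefore run the learning phase at accuracy $\epsilon/6$, with queries of tolerance $\eta/4$ in place of frequencies. The disjunction of the literals in $S$ has error
$$\varphi(0,S\cup\{\bar y\})+\varphi(0,\{y\})-\varphi(0,S\cup\{y\}).$$
This is estimated within $\epsilon/2$ for all $S$. Output a minimizer of the estimate. ∎

## Appendix B: Proofs for the Lemmas in Section 5

### B.1 Proof of Lemma 5.1

There are at most $4^n$ events of the form $\{Y_M^G\cap S_+=\emptyset\}$. Since $4^ne^{-2n}<1$, some list of $\lceil2n/\epsilon\rceil$ rankings contains a member of every such event of probability greater than $\epsilon$. Fix this list.

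Given $S$, start with $G=\mathcal N_+$. While the event has probability greater than $\epsilon$, choose a listed ranking $\sigma$ in it and delete $Y^G_M(\sigma)$ from $G$. This preserves $S_+\subseteq G$. The deleted set is not all of $G$, so it has exactly $M$ elements. There are thus at most $n/M$ steps, and the final $G$ is determined by the sequence of listed rankings. ∎

### B.2 Proof of Lemma 5.2

Discard any empty $P_b$, and build a balanced binary tree with one leaf per set. Call it the top part. Below its $b$-th leaf, attach a balanced binary search tree for $P_b$. The nodes of this search tree are sets $P_b\cap J$, and its leaves are singletons. Every root-to-leaf path has at most $\Delta=O(\log(nh))$ nodes.

A leaf $\{j\}$ is *marked* if $j\in S_+$. A node is *live* if it is in the top part or its set meets $x$. The parent of a live node is live. If the load is at most $W$, there are at most $2h+\Delta W\le3\Delta W$ live nodes.

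Let $\Pi$ be the diagonal matrix of live indicators. Define $\Gamma$, with a column for each node and a row for each unmarked node, by
$$(\Gamma f)_v=f_v-\sum_{u\text{ child of }v}f_u .$$
Its absolute row sums are at most 3, and its absolute column sums are at most 2. Hence $Q=\Gamma\Pi/\sqrt6$ has norm at most 1.

Let $d=\lceil18\Delta\sqrt W\rceil$. Let $\Phi$ be the polynomial of degree $d-1$ defined by
$$\Phi(\sin^2\phi)=\frac{\sin^2(d\phi)}{d^2\sin^2\phi}.$$
It satisfies $\Phi(0)=1$, and on $[0,1]$ we have $0\le\Phi\le1$ and $\lambda\Phi(\lambda)\le d^{-2}$. Its absolute coefficient sum is $e^{O(d)}$. With $\mathbf u$ the unit vector at the root, put
$$g_1(x)=\mathbf u^\top\Phi(Q^\top Q)\,\mathbf u\in[0,1].$$

**If $x$ meets $S_+$.** Some marked leaf is live. The indicator of the path to that leaf lies in $\ker Q$. The projection of $\mathbf u$ on $\ker Q$ thus has squared norm at least $1/\Delta$, so $g_1\ge1/\Delta$.

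**If $x$ misses $S_+$ and the load is at most $W$.** All live nodes are unmarked. Their indicator vector $\mathbf z$ satisfies $\Pi\Gamma^\top\mathbf z=\mathbf u$. Therefore
$$g_1=6\,\mathbf z^\top Q\,\Phi(Q^\top Q)\,Q^\top\mathbf z\le\frac{6\|\mathbf z\|^2}{d^2}\le\frac1{18\Delta}.$$

Now $g_2=(1-g_1)^{2\Delta}$ is at most $e^{-2}$ in the first case and at least $8/9$ in the second. Let $g$ be the probability that a majority of $O(\log(1/\zeta))$ independent coins of bias $g_2$ land heads. This gives the two required bounds.

Each row of $Q^\top Q$ has $O(1)$ entries that are not identically zero, and each has cost $O(1)$. So $g_1$ has cost $O(d)$, and $g$ has cost $O(d\Delta\log(1/\zeta))$. ∎

### B.3 Proof of Lemma 5.3

**The partition.** For $j\in G$, let $\mathrm{pos}_j(\sigma)$ be the position of $j$ among the elements of $G$ if this is at most $M$, and $\infty$ otherwise. Compare its law with the law that puts mass $1/(2n)$ on each of $1,\dots,M$ and the rest on $\infty$. Entropy is at most cross entropy, so
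$$\sum_{j\in G}H(\mathrm{pos}_j)\le M\ln(2n)+M\le2M\ell .$$
Choose a partition that minimizes
$$\sum_{j\in G}H(\mathrm{pos}_j\mid O)+q^2H(O).$$
Comparison with the trivial partition gives $H(O)\le2q\ell$.

Fix a class $o$. All probabilities below are conditional on it. Split the class according to an event $F$ of probability $\beta>0$. Per unit of class mass, this increases $H(O)$ by at most $\beta\ln(e/\beta)$. It decreases $H(\mathrm{pos}_j\mid O)$ by the mutual information between $\mathrm{pos}_j$ and $\mathbf 1_F$, which is at least $\beta$ times the divergence in the next display. Minimality therefore gives, for every $F$,
$$\sum_{j\in G}\mathrm{KL}\big(\mathrm{Law}(\mathrm{pos}_j\mid F)\,\big\|\,\mathrm{Law}(\mathrm{pos}_j)\big)\le q^2\ln(e/\beta).\tag{3}$$

**The neighborhoods.** Write $Y=Y^G_m$. For elements with positive $p$, let
$$\lambda_{ij}=\frac{\mathbb P(i,j\in Y)}{p(i)p(j)},\qquad P(i,u)=\{j:\lambda_{ij}>1+u\}.$$
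Let $\mathcal U=\{\epsilon/2,\epsilon,2\epsilon,\dots\}\cap(0,n]$, which has $O(\ell)$ elements. Take $\mathcal P(o,m)=\{P(i,u):p(i)>0,\ u\in\mathcal U\}$.

Suppose that $p(i)\ge\theta$. Apply (3) to $F=\{i\in Y\}$, and apply data processing to $\mathbf 1\{j\in Y\}$. The divergence of a Bernoulli law with mean $\lambda p$ from one with mean $p$ is at least $p(\lambda\ln\lambda-\lambda+1)$. For $\lambda>1+u$ and $u\ge\epsilon/2$, the bracket is at least $u^2/(2+u)\ge\epsilon u/5$. Hence
$$p(P(i,u))=O\big(q^2\ell/(\epsilon u)\big).\tag{4}$$

**The cover.** Let $S'$ be the nonempty set of elements that remain to be covered, and let $\xi=|Y\cap S'|$. Since $\mathbb P(\xi=0)\ge\epsilon$, the Cauchy–Schwarz inequality gives $\mathbb E\xi^2\ge(1+\epsilon)p(S')^2$. Since $\mathbb E\xi^2=\sum_{i,j\in S'}p(i)p(j)\lambda_{ij}$, some $i\in S'$ satisfies
$$\sum_{j\in S'}p(j)(\lambda_{ij}-1)\ge\epsilon\,p(S').$$
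We have $\lambda_{ij}\le1/\theta\le n$, and so
$$\lambda_{ij}-1\le\frac\epsilon2+\sum_{u\in\mathcal U}u\,\mathbf 1\{j\in P(i,u)\}.$$
Consequently, some $u\in\mathcal U$ with $u<1/\theta$ satisfies
$$\frac{p(S'\cap P(i,u))}{p(S')}\ge\frac{\epsilon}{2|\mathcal U|u}.\tag{5}$$

Add $P(i,u)$ to the cover, and repeat. Before the last step, $p(S')$ stays in $[\theta,n]$. The left sides of (5) therefore sum to at most $1+\ln(n/\theta)=O(\ell)$. So the chosen levels satisfy $\sum_b1/u_b=O(\ell^2/\epsilon)$. The bound on $h$ follows from $u_b<1/\theta$, and the bound on $\sum_bp(P_b)$ follows from (4). ∎

### B.4 Proof of Lemma 5.4

For a sufficiently large constant $C_2$, set
$$\gamma=\frac\epsilon\ell,\qquad W=\frac{C_2q^2\ell^4}{\epsilon^3},\qquad W'=\frac{2W}\gamma,\qquad\kappa=\frac{2q\ell}\epsilon,\qquad t_0=\Big\lceil\frac\kappa\gamma\Big\rceil .$$
Let $L_s=2^{1-s}M$ for $s\ge1$. Let $\bar s$ be the number of indices with $L_s\ge W/\gamma$, so that $0\le\bar s\le\ell$.

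Fix $S$. Take $G$ from Lemma 5.1 and its partition from Lemma 5.3, and write $Y_m=Y_m^G$. Call a class *major* if its probability is at least $e^{-\kappa}$. There are at most $e^\kappa$ major classes. By Markov's inequality and $H(O)\le\epsilon\kappa$, they have total mass at least $1-\epsilon$.

**Step 1: a plan for each class and scale.** Let $m(o)$ be the largest $m\in\{0,\dots,M\}$ with $\mu(Y_m\cap S_+=\emptyset\mid o)\ge\epsilon$. For $s\le\bar s$, apply Lemma 5.3 with $m=m(o)$ and $\theta_s=\gamma^2L_s/n\ge1/n$. For $C_2$ large, this gives sets $P_1,\dots,P_h$ with
$$h\le Wq^2/L_s\le W,\qquad\sum_bp(P_b)\le\gamma W.$$

Let $\mathrm{mult}_{o,s}(j)$ be the number of these sets that contain $j$. A random choice of $\lceil q\ln(2n)\rceil$ of the sets misses a given element of multiplicity above $h/q$ with probability at most $1/(2n)$. Fix a choice that covers all such elements. Let $Z_{o,s}$ be the union of the chosen sets and $\{j\in G:p(j)<\theta_s\}$. Then
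$$S_+\subseteq Z_{o,s}\cup\bigcup_bP_b,\qquad \mathrm{mult}_{o,s}(j)\le Wq/L_s\quad\text{for }j\notin Z_{o,s}.\tag{6}$$
We call $(P_1,\dots,P_h,Z_{o,s})$ the *plan* for $(o,s)$.

Let $\mathcal E$ be the event that $O$ is major and that $x=X_{w(\sigma,S)}(\sigma)$ satisfies, for all $s\le\bar s$,
$$|x\cap G|\le M,\qquad\sum_{j\in x}\mathrm{mult}_{O,s}(j)\le W,\qquad|x\cap Z_{O,s}|\le2\gamma L_s.\tag{7}$$
The first condition is imposed even when $\bar s=0$. We claim that $\mu(\mathcal E)\ge1-5\epsilon$.

We have $x\cap G\subseteq Y_{m(O)}$ unless either $Y_M$ misses $S_+$, or $m(O)<M$ and $Y_{m(O)+1}$ misses $S_+$. Each exception has probability at most $\epsilon$. For each $s$, Markov's inequality bounds each of the following probabilities by $\gamma$:

- the load of the plan's sets on $Y_{m(O)}$ exceeds $W$;
- $Y_{m(O)}$ has more than $\gamma L_s$ elements with $p(j)<\theta_s$.

Since $W\le\gamma L_s$ and $\bar s\gamma\le\epsilon$, the claim follows.

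Let $\mathcal E_i=\mathcal E\cap\{w(\sigma,S)=i\}$. If $\mu(\mathcal E_i)<\epsilon/n$, the procedure for $(S,i)$ simply outputs $\{G\}$. These events have total mass at most $\epsilon$. Now fix any other $i$, and let $\mu_i=\mu(\cdot\mid\mathcal E_i)$. Then $\mathrm{KL}(\mu_i\|\mu)\le\ell$.

**Step 2: sampling by probes.** Let $V$ contain each element of $\mathcal N_+$ with probability $1/(2L_s)$, pairwise independently. Since $L_s$ is a power of two, affine hashing over a binary field achieves this with $O(n^2)$ possible sets $V$.

Let $\nu_s(\cdot|y)$ be the law of the smallest element of $y\cap V$, with value $\bot$ if the intersection is empty. For $j\in y$,
$$\nu_s(j|y)\le\frac1{2L_s},\qquad\text{and}\qquad\nu_s(j|y)\ge\frac1{4L_s}\ \text{ if }|y|\le L_s.\tag{8}$$
For $y=x\cap G'$, binary search draws such a sample with $O(\ell)$ probes of sets $G'\cap V\cap J$.

**Step 3: the procedure.** In each round, the procedure guesses the customer's class from samples of $x$. It uses the guessed plan where that class explains the samples, and it defers the remaining elements to the next round.

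> **Procedure 2.** Set $G_1=G$. For $s=1,\dots,\bar s$:
>
> 1. Draw $t_0$ independent samples from $\nu_s(\cdot|x\cap G_s)$, and append them to the history. The hash sets are not recorded.
> 2. Choose one of these $t_0$ positions uniformly. Let $\mathcal H$ be the history just before it.
> 3. Consider the experiment with $x=X_i(\sigma)$ and $\sigma\sim\mu$. Let $\pi$ be the law of the next sample given $\mathcal H$, and let $\pi^o$ be its law given $\mathcal H$ and $O=o$. Define $\rho$ and $\rho^o$ in the same way for $\sigma\sim\mu_i$.
> 4. With fresh randomness, draw $o'$ from the law of $O$ given $\mathcal H$ under $\mu_i$. Append to the history the chosen position, $o'$, $m(o')$, and the names of the sets chosen for $Z_{o',s}$.
> 5. Set $G_{s+1}=\{j\in G_s:\ j\in Z_{o',s}\text{ or }\pi(j)>4\pi^{o'}(j)\}$.
> 6. Output $P_b\cap(G_s\setminus G_{s+1})$ for every set $P_b$ in the plan for $(o',s)$.
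>
> Finally, output $G_{\bar s+1}$.

A sample law conditioned on a null event is defined to be the point mass at $\bot$. If $\mathcal H$ is null under $\mu_i$, take $o'$ to be any major class.

**Proving part 1.** Each $j\in S_+$ lies either in $G_{\bar s+1}$ or in some $G_s\setminus G_{s+1}$. In the latter case $j\notin Z_{o',s}$, so it is covered by (6). At most $1+\ell W\le W'$ sets are output. The number of probes is $O(\bar st_0\ell)=O(q\ell^4/\epsilon^2)$.

**Proving part 3.** Given the earlier history, the entries appended in line 4 have a law that does not depend on $\sigma$. Their probabilities cancel in Bayes' rule. Under $\mu$, the posterior weight of $\sigma$ is therefore proportional to $\mu(\sigma)$ times the product of $\nu_s(j|X_i(\sigma)\cap G_s)$ over the recorded samples $j$.

By induction, $G$, $i$ and the history determine $\pi$, $\pi^{o'}$ and every $G_s$, *without knowledge of $S$*. The number of possible triples is
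$$\exp\big(O(q\ell+\bar s(t_0\ell+\kappa+q\ell^2))\big)=\exp\big(O(q\ell^4/\epsilon^2)\big).$$
For each triple, form the dictionary consisting of $G$, $G_{\bar s+1}$, all sets $G_s\cap V\cap J$, and all sets $P\cap(G_s\setminus G_{s+1})$ with $P$ in the family $\mathcal P(o',m(o'))$ of round $s$. It has $n^{O(1)}$ members, and it contains every set used in the run.

**Proving part 2.** From now on, $\sigma\sim\mu_i$ and $x=X_i(\sigma)$. It suffices to show that the load is at most $W'$ with probability $1-O(\epsilon)$.

Write $\alpha(f)$ for the mean of $f$ under a law $\alpha$, and let
$$\mathsf h^2(\alpha,\beta)=\sum_j\big(\sqrt{\alpha(j)}-\sqrt{\beta(j)}\big)^2\le\mathrm{KL}(\alpha\|\beta).$$
The function $\mathsf h$ is a metric, and for every $f\ge0$,
$$\alpha(f)\le2\beta(f)+2\|f\|_\infty\,\mathsf h^2(\alpha,\beta).\tag{9}$$

Fix a round $s$. The experiments under $\mu_i$ and $\mu$ differ only in the law of $\sigma$. By data processing, the divergence between their laws is at most $\ell$, both for the history and for the pair $(O,\text{history})$. Under $\mu_i$ the class is major, so its mutual information with the history is at most $\kappa$.

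Apply the chain rule to these three quantities, and average over the $t_0$ positions of round $s$. Since $(\mathcal H,o')$ has the same law as $(\mathcal H,O)$, we obtain
$$\mathbb E\,\mathsf h^2(\rho,\pi)\le\frac\gamma q,\qquad\mathbb E\,\mathsf h^2(\rho^{o'},\pi^{o'})\le\frac\gamma q,\qquad\mathbb E\,\mathsf h^2(\rho^{o'},\rho)\le\gamma.\tag{10}$$
The same equality of laws, together with (7) and the upper bound in (8), gives
$$\mathbb E\,\rho^{o'}(Z_{o',s})\le\gamma,\qquad\mathbb E\,\rho^{o'}(\mathrm{mult}_{o',s})\le W/L_s.\tag{11}$$

Let $\mathcal A_s=\{|x\cap G_s|\le L_s\}$. Given $\mathcal H$, the guess $o'$ is independent of $\sigma$, and $\rho=\mathbb E[\nu_s(\cdot|x\cap G_s)\mid\mathcal H]$. Suppose that $f\ge0$ is supported on $G_s$ and determined by $(\mathcal H,o')$. The lower bound in (8) then gives
$$\mathbb E\Big[\mathbf 1_{\mathcal A_s}\sum_{j\in x}f(j)\Big]\le4L_s\,\mathbb E\,\rho(f).\tag{12}$$

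*The deferred part halves.* Let $F=\{j:\pi(j)>4\pi^{o'}(j)\}$. Then $\pi(F)\le4\,\mathsf h^2(\pi,\pi^{o'})$. By (10) and the triangle inequality, this has expectation $O(\gamma)$. Now (9)–(11) give $\mathbb E\,\rho(F)=O(\gamma)$ and $\mathbb E\,\rho(Z_{o',s})=O(\gamma)$. Hence $\mathbb E\,\rho(G_{s+1})=O(\gamma)$.

By (12) and Markov's inequality, $\mathbb P(\mathcal A_s\setminus\mathcal A_{s+1})=O(\gamma)$. The event $\mathcal A_1$ holds by (7). So all of $\mathcal A_1,\dots,\mathcal A_{\bar s+1}$ hold with probability $1-O(\epsilon)$.

*The output of each round is light.* Let $f=\mathrm{mult}_{o',s}\,\mathbf 1_{G_s\setminus G_{s+1}}$. The load of the sets output in round $s$ is $\sum_{j\in x}f(j)$. By (6), $\|f\|_\infty\le Wq/L_s$. We also have $\pi\le4\pi^{o'}$ on the support of $f$. Two applications of (9) give
$$\rho(f)\le16\,\rho^{o'}(f)+\frac{Wq}{L_s}\Big(16\,\mathsf h^2(\rho^{o'},\pi^{o'})+2\,\mathsf h^2(\rho,\pi)\Big).$$
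By (10) and (11), $\mathbb E\,\rho(f)=O(W/L_s)$. By (12), the load of round $s$, multiplied by $\mathbf 1_{\mathcal A_s}$, has expectation $O(W)$.

Sum over the rounds and apply Markov's inequality. With probability $1-O(\epsilon)$, the rounds contribute a load of at most $\ell W/\epsilon=W/\gamma$, and the final set contributes at most $L_{\bar s+1}<W/\gamma$. The total is at most $W'$. ∎

## Appendix C: Proofs for Section 6

### C.1 Proof of Proposition 6.1

There are $B$ slots with two products each, all with revenue 0. There is also a product $\star$ with revenue 1. A nonempty member of $\mathcal S$ contains $\star$ and exactly one product from each slot. In slot $b$, one unknown product $u_b$ is *right*, and the other product $v_b$ is *wrong*.

There are $B+1$ equally likely customer types. Each type ranks unlisted products last.

- Type 0 lists $v_1,\dots,v_B$ in uniformly random order, then $\star$, then $0$.
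- Type $b\ge1$ lists $u_b$, then the alternatives $\{0\}\cup\{v_{b'}:b'\ne b\}$ in uniformly random order.

Suppose that the offered assortment contains $j\ge1$ wrong products. An offered $u_b$ is bought exactly by type $b$. An offered $v_b$ is bought with probability $1/j$ by type 0, and with probability $1/j$ by each of the $j-1$ types belonging to the other wrong slots. So each slot, and the no-purchase option, is chosen with probability $1/(B+1)$. This law does not depend on which products are right, and it earns nothing.

If $j=0$, then $\star$ is bought with probability $1/(B+1)$. Choose the right products uniformly at random. The policy offers this one assortment at some time with probability at most $T/2^B\le1/2$. Its expected revenue is therefore at most $T/(2B+2)$, while the optimum is $T/(B+1)$. ∎

### C.2 Proof of Proposition 6.2

Assume $m\ge5$, and write the rectangles as $A_j\times B_j$. Customer type $u\in\{0,1\}^m$ ranks exactly the products $\{j:u\in A_j\}$ above $0$, with all products in index order within each group. For $v\in\{0,1\}^m$, let $S_v=\{j:v\in B_j\}$. Then type $u$ buys from $S_v$ if and only if $(u,v)$ lies in the union.

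Let $\mu_0$ be uniform over types. For $v\ne0$, let $\mu_v$ have density $1+(-1)^{\langle u,v\rangle}$ with respect to $\mu_0$. The agreement assumption gives
$$\mathbb E_{u,v}\big[(-1)^{\langle u,v\rangle}\mathbf 1\{u\text{ buys nothing from }S_v\}\big]\ge1/6 .$$
Hence at least a $1/24$ fraction of all $v$ are nonzero and satisfy
$$\varphi(0,S_v|\mu_v)-\varphi(0,S_v|\mu_0)\ge1/12 .$$
For each such $v$, the laws of the sales history under $\mu_v$ and $\mu_0$ must be at total variation distance at least $0.8$.

For any fixed $S$, Parseval's identity and the Cauchy–Schwarz inequality give
$$2^{-m}\sum_{v\ne0}\sum_i\big|\varphi(i,S|\mu_v)-\varphi(i,S|\mu_0)\big|\le\sum_i\sqrt{2^{-m}\varphi(i,S|\mu_0)}\le\sqrt{n2^{-m}}.$$
The distance between the laws of two histories of length $\tau$ is at most the sum of the one-period distances, in expectation under $\mu_0$. Averaging over $v$ gives $0.8/24\le\tau\sqrt{n2^{-m}}$. ∎
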